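\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{An Exact Efficiency Bound for Regression Analysis of Microbiome Counts with Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-contrast regression relates a response to the logarithms of bacterial proportions, but sequencing supplies only read counts, many of which are zero. This paper determines how much information the counts carry about the regression coefficients when the distributions of the abundances and the errors are unknown. The number of taxa may exceed the sample size $n$, the number of active taxa is bounded, and a fixed fraction of the counts may be zero. The local asymptotic minimax risk is found exactly. It equals the risk of least squares on the true compositions, computed from only those samples in which every active taxon has expected count above $\pi^{-2}\log n$. The other samples contribute nothing to first order, however their zeros are replaced or modeled. An estimator that uses the counts alone attains the bound and yields valid confidence intervals. For independent log-normal abundances, the risk has a closed form at every sequencing depth.
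\end{abstract}

\noindent{\bf Keywords:} Errors in variables; Local asymptotic minimaxity; Log-contrast model; Outer function; Poisson mixture; Zero counts.

\section{Introduction}

Microbiome studies observe a bacterial community through a table of sequencing read counts. The abundance of one taxon can differ by orders of magnitude between subjects, so the table has many zeros even when the total number of reads is large. In the gut data analyzed by Shi, Zhang and Li (2016), the average sample had about 9,000 reads, yet 42 of the 87 genera were undetected in over 90\% of the samples.

A standard way to relate such data to a response is the log-contrast model of Aitchison and Bacon-Shone (1984). Lin et al.\ (2014) studied variable selection in this model. Shi, Zhang and Li (2016) extended it to subcompositions through several linear constraints, and constructed confidence intervals. Their theory treats the compositions as known, and their data analysis replaces each zero by 0.5. This leaves a basic question open. How accurately can the coefficients be estimated from the counts, and what is the best use of the zeros and small counts?

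The closest earlier work is by Shi, Zhou and Zhang (2022), who modeled the counts directly and obtained minimax rates up to constants. They allow growing sparsity and overdispersion. However, they require all expected counts to be of the same order, and so large that with high probability the table has no zeros. Tan et al.\ (2024) studied estimation and selection with corrupted compositions. Zhao and Wang (2024) obtained confidence intervals when the log-ratios and their measurement errors are Gaussian. None of these papers gives an efficiency bound or covers a non-vanishing fraction of sampling zeros.

This paper answers the question for Poisson counts and a bounded number of active taxa. Call a sample \emph{informative} if the expected count of every active taxon exceeds
\begin{equation}\label{t}
t=\frac{\log n}{\pi^2}.
\end{equation}
Consider an oracle who knows the active taxa, sees the true compositions of the informative samples, and applies least squares to those samples. Theorem \ref{upper} gives an estimator, computed from the counts, that is asymptotically equivalent to this oracle. Theorem \ref{lower} shows that no estimator has smaller local minimax risk. Sequencing therefore acts as a sharp detection limit. Both results hold whether the sequencing depth is fixed or grows at any rate. At fixed depth, the value $\pi^{-2}$ affects the rate of convergence itself (Section \ref{lognormal}).

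Several ingredients have precedents. Selecting complete cases by their covariates preserves a regression function (Little, 1992). The estimator is a corrected score in the sense of Stefanski (1989), with a weight that removes a singularity, as in the upper bounds of Butucea and Taupin (2008). Splitting a Poisson count to decide whether it is large is familiar from entropy estimation (Wu and Yang, 2016), as are estimators with exponentially small bias (Grassberger, 2003). Linear functionals of Poisson mixtures were studied by Cavalier and Hengartner (2009) and Ali (2026). The use of duality and complex analysis for lower bounds follows Polyanskiy and Wu (2019). The new step is to solve the extremal problem for the weight. One outer function gives both the best weight and the least favorable distributions, which is why the two bounds agree exactly.

Section \ref{models} introduces the model, and Section \ref{estimation} presents the estimator. Section \ref{theory} gives its asymptotic distribution and the efficiency bound. Section \ref{lognormal} evaluates the bound for log-normal abundances. Proofs are in the Appendix.

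\section{Regression Models for Sequencing Counts}\label{models}

\subsection{Log-contrast model with latent compositions}
Let $U\in\R^p$ be an unobserved vector of log-abundances. The expected counts and the true composition are
$$\lambda_j=\mu e^{U_j},\qquad X_j=\lambda_j\Big/\sum_{l=1}^p\lambda_l .$$
The unknown number $\mu=\mu_n\ge1$ sets the sequencing depth and may depend on $n$ in any way. Variation of library size between samples is included in $U$. The data are $n$ independent copies of $(W,Y)$, where $W_1,\dots,W_p,Y$ are independent given $U$ and
\begin{equation}\label{model}
W_j\mid U\sim\mathrm{Poisson}(\lambda_j),\qquad Y=\beta_0+\beta^\top\log X+\epsilon,\qquad \E(\epsilon\mid U)=0 .
\end{equation}
Given $U$ and the total count, $W$ is multinomial with probabilities $X$.

The coefficients satisfy $\bC^\top\beta=0$ for a known matrix $\bC$ whose column space contains $1_p$. Taking $\bC=1_p$ gives the log-contrast model. Taking the columns of $\bC$ to be indicators of taxonomic groups gives the subcompositional model of Shi, Zhang and Li (2016). The set of active taxa is $S=\{j\ge1:\beta_j\ne0\}$, and $|S|\le s$ for a fixed known $s$.

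\subsection{Informative samples}
For a set $T$ of taxa, let $\bC_T$ consist of the rows of $\bC$ in $T$. Let the columns of $\bD_T$ be an orthonormal basis of $\{b\in\R^T:\bC_T^\top b=0\}$. Since $\bD_T^\top1=0$,
$$\tZ_T=\begin{pmatrix}1\\ \bD_T^\top\log X_T\end{pmatrix}=\begin{pmatrix}1\\ \bD_T^\top U_T\end{pmatrix}.$$
If $T\supseteq S$, then $Y=\tZ_T^\top\theta_T+\epsilon$, where $\theta_T=(\beta_0,\bD_T^\top\beta_T)$ is unconstrained. With $t$ as in \eqref{t}, define
\begin{equation}\label{info}
\underline\lambda_T=\min_{j\in T}\lambda_j,\qquad \chi_T=1\{\underline\lambda_T>t\},\qquad \bSigma_T=\E\big(\chi_T\tZ_T\tZ_T^\top\big).
\end{equation}
For errors of variance $\sigma^2$, the matrix $n\bSigma_S/\sigma^2$ will play the role of the Fisher information.

\section{Estimation from the Counts}\label{estimation}
Throughout, $L=\log n$, $\eta=L^{-1/6}$ and $q_\lambda(k)=e^{-\lambda}\lambda^k/k!$. The Euclidean and spectral norms are written $\|\cdot\|$, and $C,c$ denote positive constants. The Poisson transforms of two sequences $g,h$ are
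$$G(\lambda)=\sum_{k\ge0}g(k)q_\lambda(k),\qquad H(\lambda)=\sum_{k\ge0}h(k)q_\lambda(k).$$
These are entire functions, so $\log\lambda$ has no unbiased estimator. It suffices, however, to estimate $G(\lambda)\log\lambda$ for some weight $G$ and to give the response the same weight. The next lemma does this with bias $o(n^{-1/2})$ and with nearly full weight just above $t$. Its proof gives $g$ and $h$ explicitly.

\begin{lemma}\label{weight}
For all large $n$, there are real sequences $g,h$, depending only on $n$, such that
\begin{enumerate}
\item[(a)] $|H(\lambda)-G(\lambda)\log\lambda|\le n^{-1/2}e^{-\sqrt L}\{1+\log_+(1/\lambda)\}$ for all $\lambda>0$;
\item[(b)] $|g(k)|+|h(k)-g(k)\log(k\vee1)|\le C/\eta$ for all $k\ge0$;
\item[(c)] $|g(k)-1|+|h(k)-g(k)\log k|\le CL^{-1/2}$ for all $k\ge(1+6\eta)t$.
\end{enumerate}
\end{lemma}

The first algorithm sets aside a small fraction of the reads. These reads screen the samples and provide instruments. The remaining reads give a nearly unbiased residual.

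\medskip\noindent{\bf Algorithm 1.} {\it Estimation within a subcomposition.}\\
{\bf Input:} $(W_i,Y_i)_{i\le n}$ and $T$. \quad{\bf Output:} $\widehat\theta_T$ and $\widehat\beta_T$.
\begin{enumerate}
\item Draw $W''_{ij}\sim\mathrm{Binomial}(W_{ij},\eta)$ independently, and set $W'_{ij}=W_{ij}-W''_{ij}$.
\item Set $J_i=\prod_{j\in T}1\{W''_{ij}>\eta(1+10\eta)t\}$ and $V_i=(1,\bD_T^\top\log(W''_{iT}\vee1))$.
\item Set $w_i=\prod_{j\in T}g(W'_{ij})$ and $\hZ_i=(w_i,\bD_T^\top z_i)$, where
$z_{ij}=h(W'_{ij})\prod_{l\in T\setminus\{j\}}g(W'_{il})$.
\item With $+$ denoting the pseudoinverse, compute
$$\hA=\frac1n\sum_iJ_iV_i\hZ_i^\top,\qquad \widehat\theta_T=\hA^{+}\,\frac1n\sum_iJ_iV_iw_iY_i,\qquad \widehat\beta_T=(0,\bD_T)\widehat\theta_T .$$
\end{enumerate}

When $p$ is large, every sample may contain zeros. The screening must then be restricted to a few taxa, which the second algorithm finds.

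\medskip\noindent{\bf Algorithm 2.} {\it Selection of the taxa.}\\
{\bf Input:} $(W_i,Y_i)_{i\le n}$ and $s$. \quad{\bf Output:} $\widehat S$ and $\widehat\theta_{\widehat S}$.
\begin{enumerate}
\item Apply Algorithm 1 to every $T$ with $|T|\le2s$.
\item Call $S'$ acceptable if $|S'|\le s$ and $|\widehat\beta_{T,j}|\le n^{-1/4}$ for all $T\supseteq S'$ with $|T|\le2s$ and all $j\in T\setminus S'$.
\item Let $\widehat S$ be an acceptable set of smallest size, or the empty set if there is none.
\end{enumerate}

\section{Asymptotic Distribution and Efficiency}\label{theory}

\subsection{Asymptotic distribution and inference}
All distributions and coefficients may vary with $n$, subject to the following conditions for a fixed $K\ge1$.

\begin{condition}\label{c1}
The law of $U$ has a density between $1/2$ and $2$ with respect to a reference law $F$. Under $F$, each $U_T$ with $|T|\le2s$ has a positive, continuously differentiable density $f_T$, and
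$$\|\nabla\log f_T(u)\|\le K(1+\|u\|)^K,\qquad \E\exp(\|U_T\|/K)\le K .$$
\end{condition}

\begin{condition}\label{c2}
$p\le n^K$, $|\beta_0|+\|\beta\|\le K$, $\E(\epsilon^2\mid U)\ge1/K$ and $\E(e^{|\epsilon|/K}\mid U)\le K$.
\end{condition}

The law $F$ is unknown. It may be any normal law with bounded means and variances and with smallest covariance eigenvalue bounded away from zero, or a finite mixture of such laws. There is no lower bound on the abundances. If $\mu$ is fixed, each count is zero with probability bounded away from zero.

\begin{theorem}\label{upper}
Consider Model \eqref{model} under Conditions \ref{c1} and \ref{c2}, with any sequence $\mu\ge1$.
\begin{enumerate}
\item[(a)] If $T\supseteq S$ and $|T|\le2s$, then
$$\sqrt n\,\bSigma_T^{1/2}(\widehat\theta_T-\theta_T)=\frac1{\sqrt n}\sum_{i=1}^n\bSigma_T^{-1/2}\chi_{iT}\tZ_{iT}\,\epsilon_i+o_P(1).$$
\item[(b)] If $\min_{j\in S}|\beta_j|\ge2n^{-1/4}$, then $\Prob(\widehat S=S)\to1$.
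\end{enumerate}
\end{theorem}

The expansion in (a) is that of least squares on the true compositions of the samples with $\chi_T=1$. It gives confidence intervals that allow heteroskedastic errors.

\begin{corollary}\label{ci}
In the setting of Theorem \ref{upper}(a), let
$\hB=n^{-1}\sum_iJ_iV_iV_i^\top(w_iY_i-\hZ_i^\top\widehat\theta_T)^2$.
For any nonzero vectors $a=a_n$, the interval
$$a^\top\widehat\theta_T\pm\Phi^{-1}(1-\alpha/2)\big\{a^\top\hA^{+}\hB(\hA^{+})^\top a/n\big\}^{1/2}$$
covers $a^\top\theta_T$ with probability tending to $1-\alpha$. Under the assumption of part (b), the interval for $T=S$ may be computed with $\widehat S$ in place of $S$.
\end{corollary}

\subsection{The efficiency bound}
Fix $\sigma>0$. Let $|\beta_0^*|\le K$, and let $\beta^*$ satisfy $\bC^\top\beta^*=0$ and have exactly $s$ nonzero entries, with absolute values in $[1/K,K]$. Write $S$ for its support and $\theta^*$ for the corresponding value of $\theta_S$. The lower bound needs the inactive taxa not to determine the active ones.

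\begin{condition}\label{c3}
Under $F$, there is a function $\Xi=\Xi(U_{S^c})\ge0$ with $\E e^{\Xi/K}\le K$ such that the conditional density of $U_S$ satisfies
$|\log f(u\mid U_{S^c})|\le K(1+\|u\|+\Xi)^K$.
\end{condition}

The normal laws described above satisfy this with $\Xi=\|\E(U_S\mid U_{S^c})\|$.

Let $\mathcal N_n$ consist of all instances of Model \eqref{model} with the following two properties. First, $\beta$ has support $S$ and $\|\theta_S-\theta^*\|\le1/L$. Second, the law of $(U,\epsilon)$ has a density between $1-1/L$ and $1+1/L$ with respect to $F\otimes N(0,\sigma^2)$. As in Chamberlain (1987), the only structural restriction in this neighborhood is on the conditional mean.

\begin{theorem}\label{lower}
Suppose that $F$ satisfies Conditions \ref{c1} and \ref{c3}, $p\le n^K$, and $\mu\ge1$ is any sequence. For nonzero vectors $a=a_n$, put
$$v_n=\frac{\sigma^2}{n}\,a^\top\Big[\E_F\Big(\tZ_S\tZ_S^\top\,1\Big\{\min_{j\in S}\lambda_j>\frac{\log n}{\pi^2}\Big\}\Big)\Big]^{-1}a .$$
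Then, for every bounded, continuous, nondecreasing loss $\rho:[0,\infty)\to[0,\infty)$,
$$\lim_{n\to\infty}\ \inf_{\widehat\vartheta}\ \sup_{P\in\mathcal N_n}\E_P\,\rho\Big(\frac{|\widehat\vartheta-a^\top\theta_S|}{\sqrt{v_n}}\Big)=\E\,\rho(|N|),\qquad N\sim N(0,1).$$
The infimum is over all estimators based on $(W_i,Y_i)_{i\le n}$, including randomized ones. The limit is attained by Algorithm 2. It is unchanged if the estimator is also given the exact abundances of all inactive taxa.
\end{theorem}

Theorem \ref{lower} covers every method of zero replacement, imputation or latent variable modeling. A method built on a parametric model may have smaller variance when that model is exactly true. It cannot keep this advantage when the density is perturbed by a factor $1\pm1/\log n$.

The lower bound rests on the following converse to Lemma \ref{weight}. It provides a signed perturbation of the log-abundance that is nearly invisible in the counts, but shifts the mean log-abundance attributed to samples at any given level below $t$.

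\begin{lemma}\label{hidden}
There is a constant $C_0$ such that the following holds for all large $n$. For each $0<\lambda\le(1-4\eta)t$ there is a real function $\Delta_\lambda$, supported on $[-C_0\log L,C_0\log L]$, with $|\Delta_\lambda|\le\sqrt n\,e^{-\sqrt L}$ and
$$\sum_{k\ge0}\Big|\int\Delta_\lambda(v)q_{e^v}(k)\,dv\Big|+\sum_{k\ge0}\Big|q_\lambda(k)+\int v\Delta_\lambda(v)q_{e^v}(k)\,dv\Big|\le2e^{-\sqrt L}.$$
The map $(\lambda,v)\mapsto\Delta_\lambda(v)$ can be taken measurable.
\end{lemma}

Informally, the value of $t$ arises as follows. On the scale $2\sqrt\lambda$, Poisson sampling damps frequency $\xi$ by $e^{-\xi^2/2}$, and effects below $e^{-L/2}$ cannot be detected. A weight that vanishes at the singularity of the logarithm needs some distance to rise to one. The two lemmas show that the shortest such distance is the logarithmic integral
$$\frac1\pi\int_0^\infty\frac{\min(\xi^2,L)}{\xi^2}\,d\xi=\frac{2\sqrt L}{\pi}=2\sqrt t .$$

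\section{The Cost of Zeros for Log-normal Abundances}\label{lognormal}

\begin{corollary}\label{formula}
In Theorem \ref{lower}, let $F=N(0,\tau^2\mathbf I_p)$ with $\tau$ fixed, and let $\bC$ impose a zero sum within each group of a partition of the taxa. Let $j\in S$ belong to a group with $s_j$ active taxa, and put $z=\tau^{-1}\log(t/\mu)$. The efficient variance for $\beta_j$ is
$$v_n=\frac{\sigma^2(1-1/s_j)}{n\tau^2}\cdot\frac1{\{1-\Phi(z)\}^s\operatorname{Var}(N\mid N>z)} .$$
\end{corollary}

The first factor is the variance with known compositions and known support, and $1-1/s_j$ is the gain from the constraint. The second factor is the exact cost of observing counts. When the median expected count equals $t$, the counts retain a fraction $2^{-s}(1-2/\pi)$ of the information.

At fixed depth, the formula gives
$$v_n=n^{-1}\exp\{(s+o(1))(\log\log n)^2/(2\tau^2)\}.$$
Root-$n$ estimation is then impossible uniformly over $\mathcal N_n$, but valid intervals of length $n^{-1/2+o(1)}$ exist, however large the fixed fraction of zeros. Replacing $t$ by $ct$ would multiply $v_n$ by $(\log n)^{(s\log c)/\tau^2+o(1)}$. Knowing the detection limit only up to a constant would therefore not determine even the order of the risk.

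\section{Discussion}
This paper has obtained the efficiency bound for log-contrast and subcompositional regression from read counts, together with an estimator that attains it. To first order, a sample is either as useful as its true composition or of no use, and only the active taxa decide which.

The results are asymptotic and the approximations improve slowly. The tuning constants were chosen for the proof, and no finite-sample performance is claimed. The sparsity is fixed, and Algorithm 2 examines $O(p^{2s})$ sets. Its intervals require the signal condition of Theorem \ref{upper}(b), although intervals within a prespecified set $T\supseteq S$ do not. Overdispersion beyond the variation of $U$, and taxa that are truly absent, are not covered. Finally, the least favorable errors are close to Gaussian but depend slightly on $U$. Theorem \ref{lower} does not determine the bound when the errors are known to be exactly independent of the abundances.

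\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aitchison, J. and Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. {\it Biometrika} 71, 323--330.

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Butucea, C. and Taupin, M.-L. (2008). New $M$-estimators in semi-parametric regression with errors in variables. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.

Cavalier, L. and Hengartner, N. W. (2009). Estimating linear functionals in Poisson mixture models. {\it J. Nonparametr. Stat.} 21, 713--728.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. {\it J. Econometrics} 34, 305--334.

Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.

Koosis, P. (1998). {\it Introduction to $H_p$ Spaces}, 2nd ed. Cambridge University Press.

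Lin, W., Shi, P., Feng, R. and Li, H. (2014). Variable selection in regression with compositional covariates. {\it Biometrika} 101, 785--797.

Little, R. J. A. (1992). Regression with missing $X$'s: a review. {\it J. Amer. Statist. Assoc.} 87, 1227--1237.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Shi, P., Zhang, A. and Li, H. (2016). Regression analysis for microbiome compositional data. {\it Ann. Appl. Stat.} 10, 1019--1040.

Shi, P., Zhou, Y. and Zhang, A. R. (2022). High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis. {\it Biometrika} 109, 405--420. arXiv:1811.11709.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\it Comm. Statist. Theory Methods} 18, 4335--4358.

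Tan, W., Xue, L., Yang, S. and Zhan, X. (2024). High-dimensional log contrast models with measurement errors. arXiv:2407.15084.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory} 62, 3702--3720.

Zhao, H. and Wang, T. (2024). Debiased high-dimensional regression calibration for errors-in-variables log-contrast models. arXiv:2409.07568.
\par}

\section*{Appendix}
All statements below are for large $n$. Put $\ell=\log L$ and $R=\ell^{K+2}$. The constants $C,c$ may depend on $K,s,\sigma$ and on any quantity declared fixed, but not on $n$, $\mu$ or $T$. The symbol $M$ stands for $\exp(\ell^C)$. All three may change between occurrences. In particular, $L^C$ and $e^{CR}$ are at most $M$, and $Me^{-c\sqrt L}=o(1/L)$.

The theorems are proved first, using Lemmas \ref{weight} and \ref{hidden} and the following facts about the design.

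\begin{lemma}\label{design}
Assume Condition \ref{c1}, let $|T|\le2s$, and put $\pi_T=\E\chi_T$. Then
\begin{enumerate}
\item[(a)] $\pi_T\ge\exp(-C\ell^{K+1})$;
\item[(b)] $\E\{(1+\|U_T\|)^k1_A\}\le\ell^C\Prob(A)+\pi_T/L$ for every event $A$ and fixed $k\ge0$;
\item[(c)] $\Prob(|\underline\lambda_T/t-1|\le11\eta)\le\eta\ell^C\pi_T$;
\item[(d)] $\|\bSigma_T^{-1}\|\le\ell^C/\pi_T\le M$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{design}.}
The bounded density ratio only changes constants, so work under $F$. Let $E(x)=\{u:\min_ju_j>x\}$ and $x_n=\log(t/\mu)<\ell$. Then $\chi_T=1\{U_T\in E(x_n)\}$.

The moment bound gives a point of norm at most $C$ where $f_T\ge c$. The gradient bound then gives $f_T(u)\ge\exp\{-C(1+\|u\|)^{K+1}\}$. Integration over $[\ell,\ell+1]^T$ proves (a). Part (b) follows from
\begin{equation}\label{tail}
\E\{(1+\|U_T\|)^k;\ \|U_T\|>R\}\le Ce^{-R/(2K)}=o(\pi_T/L).
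\end{equation}
Adding $24\eta$ to every coordinate maps $E(x_n-12\eta)$ onto $E(x_n+12\eta)$. On $\|u\|\le R$ it changes $\log f_T$ by at most $C\eta R^K$. With \eqref{tail}, the probabilities of these two sets differ by at most $C\eta R^K\pi_T+\pi_T/L$, which proves (c).

For a unit vector $a$, write $a^\top\tZ_T=\phi(U_T)$ with $\phi$ affine. Let $v$ be uniform on $[0,R^{-K}]^T$ and let $\|u\|\le R$. If $\|\nabla\phi\|\ge1/(4R)$, the variance of $\phi(u+v)$ is at least $cR^{-2K-2}$. Otherwise the intercept dominates and $|\phi(u+v)|\ge1/2$. Translation by $v$ maps $E(x_n)$ into itself and changes $f_T(u)$ by a bounded factor. Hence
$$a^\top\bSigma_Ta\ge c\int_{E(x_n),\,\|u\|\le R}\E_v\{\phi(u+v)^2\}f_T(u)\,du\ge cR^{-2K-2}\pi_T .\qquad\square$$

\medskip\noindent{\bf Proof of Theorem \ref{upper} and Corollary \ref{ci}.}
Fix $T\supseteq S$ and drop the subscripts $i$ and $T$ where possible. Given $U$, the variables $W'_j$ and $W''_j$ are independent Poisson variables with means $(1-\eta)\lambda_j$ and $\eta\lambda_j$, and are independent of $\epsilon$. Let $\psi=JV(wY-\hZ^\top\theta)$. When $\hA$ is invertible, $\widehat\theta-\theta=\hA^{-1}n^{-1}\sum_i\psi_i$.

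{\it Step 1: comparison with the oracle score.} Write $J=\prod_jJ^{(j)}$ as in Algorithm 1, and set
$$e_j=|g(W'_j)-1|+|h(W'_j)-g(W'_j)\log\{(1-\eta)\lambda_j\}|+\Big|\log\frac{W''_j\vee1}{\eta\lambda_j}\Big| .$$
Fix $k\ge1$. For a Poisson variable $W_0$ with mean $\lambda$, the $L^k$ norm of $\log\{(W_0\vee1)/\lambda\}$ is at most $C\lambda^{-1/2}$ if $\lambda\ge1$, and at most $C+\log(1/\lambda)$ otherwise. Since $\eta^3t=\sqrt L/\pi^2$, Poisson tail bounds show that each of the following events has conditional probability at most $e^{-c\sqrt L}$:
\begin{itemize}
\item $J^{(j)}=1$, when $\lambda_j<(1+9\eta)t$;
\item $W'_j<(1+6\eta)t$, when $\lambda_j\ge(1+9\eta)t$;
\item $J^{(j)}=0$, when $\lambda_j\ge(1+11\eta)t$.
\end{itemize}
Also $\log_+(1/\lambda_j)\le|U_j|$, because $\mu\ge1$. Lemma \ref{weight}(b,c) and the Cauchy--Schwarz inequality now give
\begin{align*}
\E(e_j^k\mid U)&\le CL^{-k/3}&&\text{if }\lambda_j\ge(1+9\eta)t,\\
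\E\{J^{(j)}(1+e_j)^k\mid U\}&\le e^{-c\sqrt L}(1+|U_j|)^k&&\text{otherwise.}
\end{align*}
Let $\mathcal E=|J-\chi|+J\{\prod_j(1+e_j)-1\}$. By conditional independence across taxa,
$$\E(\mathcal E^k\mid U)\le CL^{-1/3}\chi+C\,1\{t<\underline\lambda<(1+11\eta)t\}+e^{-c\sqrt L}(1+\|U_T\|)^C .$$
Since $\bD^\top1=0$, each of $|Jw-\chi|$, $\|JV-\chi\tZ\|$ and $\|J\hZ-\chi\tZ\|$ is at most $C(1+\|U_T\|)\mathcal E$. Lemma \ref{design} and Condition \ref{c2} therefore imply, for every fixed $k\ge1$,
\begin{equation}\label{compare}
\E\|\psi-\chi\tZ\epsilon\|^k+\E\|JV\hZ^\top-\chi\tZ\tZ^\top\|^k\le\eta\ell^C\pi_T\le L^{-1/7}\pi_T .
\end{equation}
In particular, $\psi$ and $JV\hZ^\top$ have bounded moments of every fixed order. The same holds for $JV$.

{\it Step 2: bias.} Write $\psi=JV\{w\epsilon-(\hZ-w\tZ)^\top\theta\}$. Given $U$, the factors $JV$, $(w,\hZ)$ and $\epsilon$ are independent, so the first term has mean zero. With $\lambda'_j=(1-\eta)\lambda_j$ and using $\sum_{j\in T}\beta_j=0$,
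$$\E\{(\hZ-w\tZ)^\top\theta\mid U\}=\sum_{j\in T}\beta_j\{H(\lambda'_j)-G(\lambda'_j)\log\lambda'_j\}\prod_{l\in T\setminus\{j\}}G(\lambda'_l).$$
Lemma \ref{weight}(a,b) gives $\|\E\psi\|\le L^Cn^{-1/2}e^{-\sqrt L}$.

{\it Step 3: the expansion.} By Rosenthal's and Markov's inequalities, the sample means of $\psi$ and $JV\hZ^\top$ are within $n^{-1/3}$ of their expectations with probability $1-O(n^{-k})$, for every fixed $k$. On this event, \eqref{compare}, Step 2 and Lemma \ref{design}(d) give
\begin{equation}\label{uniform}
\|\bSigma^{-1/2}\hA\bSigma^{-1/2}-\mathbf I\|\le L^{-1/8},\qquad\|\widehat\theta-\theta\|\le Mn^{-1/3}<n^{-1/4}.
\end{equation}
Moreover,
$$\E\Big\|\frac{\bSigma^{-1/2}}{\sqrt n}\sum_i(\psi_i-\chi_i\tZ_i\epsilon_i)\Big\|^2\le\|\bSigma^{-1}\|\big(L^{-1/7}\pi_T+n\|\E\psi\|^2\big)\to0 .$$
The vector $\bSigma^{-1/2}\chi\tZ\epsilon$ has mean zero and covariance between $c\mathbf I$ and $C\mathbf I$. These facts prove (a).

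The fourth moment of this vector is at most $M=o(n)$, so Lyapunov's theorem applies in every direction. By \eqref{uniform} and the moment bounds, $\hB=\E\psi\psi^\top+O_P(Mn^{-1/3})$. By \eqref{compare} with $k=2$ and the Cauchy--Schwarz inequality,
$$\bSigma^{-1/2}\{\E\psi\psi^\top-\E(\chi\tZ\tZ^\top\epsilon^2)\}\bSigma^{-1/2}\to0 .$$
This proves the coverage statement.

{\it Step 4: selection.} There are at most $(p+1)^{2s}$ sets $T$. Hence \eqref{uniform} holds for all $T\supseteq S$ with $|T|\le2s$ simultaneously, with probability tending to one. On this event $S$ is acceptable. Every acceptable $S'$ contains $S$, as is seen by taking $T=S\cup S'$. Thus $\widehat S=S$. $\square$

\medskip\noindent{\bf Proof of Theorem \ref{lower}.}
Every sequence of laws in $\mathcal N_n$ satisfies Conditions \ref{c1} and \ref{c2} with a larger $K$. Along it, $\E(\epsilon^2\mid U)=\sigma^2\{1+O(1/L)\}$, and $\bSigma_S$ is within a factor $1\pm1/L$ of its value under $F$. Theorem \ref{upper} and the central limit theorem above show that Algorithm 2 attains the stated limit.

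For the lower bound, let $\bSigma$ denote $\bSigma_S$ under $F$. Fix $b_0>0$, and for $|b|\le b_0$ put
$$\theta_b=\theta^*+b\,\frac{\sigma^2\bSigma^{-1}a}{n\sqrt{v_n}} .$$
Then $a^\top\theta_b=a^\top\theta^*+b\sqrt{v_n}$ and $\|\theta_b-\theta^*\|\le Mn^{-1/2}$. Let $m_b(u)$ be the regression function with parameter $\theta_b$ at $U_S=u$. Its slopes $\beta_j$, $j\in S$, satisfy $|\beta_j|\ge c$. Define
$$\mathcal L=\{\underline\lambda_S\le(1-4\eta)t,\ \|U_S\|\le R,\ \Xi\le R\}.$$
Under the auxiliary law $\widetilde P_b$, let $U\sim F$, and let $Y$ given $U$ be normal with variance $\sigma^2$, with mean $m_0$ on $\mathcal L$ and mean $m_b$ off $\mathcal L$. This law need not satisfy Model \eqref{model}. Steps 1 and 2 construct $P_b\in\mathcal N_n$, with parameter $\theta_b$, whose observations are indistinguishable from those of $\widetilde P_b$.

Reveal $U_{S^c}$, which makes $W_{S^c}$ redundant. Its marginal law is left unchanged, and the construction is conditional on it. Write $f$ for the conditional density of $U_S$, $\varphi$ for the $N(0,\sigma^2)$ density, and $\widetilde p_b(u,y)$ for the conditional density under $\widetilde P_b$. If the section of $\mathcal L$ is empty, no change is needed. Otherwise $\Xi\le R$ and $0\le\log\mu\le2R$. Condition \ref{c3} then gives $1/M\le f(u)\le M$ for $\|u\|\le CR$.

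{\it Step 1: construction.} Set
\begin{align*}
A(u,y)&=1\{|y|\le L\}\{\widetilde p_b(u,y)-f(u)\varphi(y-m_b(u))\},\\
d(u)&=-\int\{y-m_b(u)\}A(u,y)\,dy .
\end{align*}
Both vanish off $\mathcal L$, and $|A|\le Mn^{-1/2}f\,\varphi(y-m_b)$ and $|d|\le Mn^{-1/2}$. Split $d=\sum_{j\in S}d_j$ according to the first $j$ with $\mu e^{u_j}\le(1-4\eta)t$. Using Lemma \ref{hidden}, define
\begin{align*}
B_0(u)&=\sum_{j\in S}\frac1{\beta_j}\int\Delta_{\mu e^v}(u_j+\log\mu)\,d_j(v,u_{-j})\,dv,\qquad B_1=m_bB_0+d,\\
B(u,y)&=\tfrac12\{B_0(u)+3yB_1(u)\}1\{|y|\le1\},\\
p_b&=f\,\varphi(y-m_b)+A+B .
\end{align*}
Since $\int B\,dy=B_0$ and $\int yB\,dy=B_1$, for every $u$,
\begin{equation}\label{mean}
\int(y-m_b)\,p_b\,dy=-d+B_1-m_bB_0=0 .
\end{equation}
The function $B$ is bounded by $Me^{-\sqrt L}$. It is supported on $\{\|u\|\le CR,\ |y|\le1\}$, where $f\,\varphi(y-m_b)\ge1/M$. Therefore
\begin{equation}\label{ratio}
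\Big|\frac{p_b}{f\,\varphi(y-m_b)}-1\Big|\le Me^{-\sqrt L}.
\end{equation}
Normalize $p_b$ for each value of $U_{S^c}$, and call the resulting law $P_b$. By \eqref{mean} and \eqref{ratio}, $P_b\in\mathcal N_n$ and its parameter is $\theta_b$.

{\it Step 2: the observed laws.} For $k\in\{0,1,\dots\}^S$, write $\bar\phi(k)=\int\phi(u)\prod_jq_{\mu e^{u_j}}(k_j)\,du$. Treat the $j$th summands of $B_0$ and $B_1$ by integrating over $u_j$ first. On their supports,
$$m_b(u)/\beta_j=(u_j+\log\mu)+c_j(u_{-j}),\qquad|c_j|\le CR .$$
The first sum in Lemma \ref{hidden} controls $B_0$ and the term containing $c_j$. The second sum controls the term containing $u_j+\log\mu$ together with $d_j$. Hence
$$\|\bar B_0\|_1+\|\bar B_1\|_1\le CRe^{-\sqrt L}\|d\|_1\le Mn^{-1/2}e^{-\sqrt L}.$$
The difference $p_b-\widetilde p_b-B$ is supported on $\mathcal L\cap\{|y|>L\}$ and has $L^1$ norm at most $e^{-cL^2}$. Thus the normalizing constant is $1+O(Mn^{-1/2}e^{-\sqrt L})$.

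On the box $\{|y|\le1,\ \max_jk_j\le e^{4R}\}$, the density of $(W_S,Y)$ under $\widetilde P_b$ is at least $1/M$. To see this, integrate only over $k_j+1\le\mu e^{u_j}\le k_j+2$, $j\in S$. This set has volume at least $1/M$, and on it $\|u\|\le CR$ and $q_{\mu e^{u_j}}(k_j)\ge c(k_j+1)^{-1/2}$. On the support of $B$ all expected counts are at most $e^{3R}$, so $|\bar B|$ has mass at most $n^{-2}$ outside the box.

Use $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x'$ inside the box and $(\sqrt x-\sqrt{x'})^2\le|x-x'|$ outside. The squared Hellinger distance between the laws of $(U_{S^c},W_S,Y)$ under $P_b$ and $\widetilde P_b$ is then at most
$$Mn^{-1}e^{-2\sqrt L}+Cn^{-2}=o(1/n).$$
Their $n$-fold products are therefore at total variation distance $o(1)$, uniformly in $|b|\le b_0$. Since $\rho$ is bounded, it suffices to bound the risk of estimating $b$ under $\widetilde P_b$.

{\it Step 3: a Gaussian location problem.} Under $\widetilde P_b$, reveal all the $U_i$. Their law does not depend on $b$. Given them, a sufficient statistic has law $N(b,1/I_n)$, where
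$$I_n=\frac1{n\,a^\top\bSigma^{-1}a}\sum_i1\{U_i\notin\mathcal L\}(a^\top\bSigma^{-1}\tZ_{iS})^2 .$$
The set $\mathcal L^c$ contains $\{\chi_S=1\}$. By Lemma \ref{design}(a,c), \eqref{tail} and Condition \ref{c3}, their difference has probability at most $\eta\ell^C\pi_S$. Lemma \ref{design}(b,d) gives $\E I_n\to1$ and $\operatorname{Var}I_n\le M/n$.

Thus $I_n\le1+\delta$ with probability tending to one, for each $\delta>0$. The lower limit of the minimax risk is at least the Bayes risk for one $N(b,1/(1+\delta))$ observation and a uniform prior on $[-b_0,b_0]$. As $b_0\to\infty$, that Bayes risk tends to $\E\rho(|N|/\sqrt{1+\delta})$. Letting $\delta\to0$ finishes the proof. $\square$

\medskip\noindent{\bf Proof of Corollary \ref{formula}.}
Here $\pi_S=\{1-\Phi(z)\}^s$. Given $\chi_S=1$, the coordinates of $U_S$ are independent and identically distributed, with variance $\tau^2\operatorname{Var}(N\mid N>z)$. Since $\bD_S^\top1=0$, the matrix $\bSigma_S$ is block diagonal with slope block $\pi_S\tau^2\operatorname{Var}(N\mid N>z)\,\mathbf I$. Finally, $(\bD_S\bD_S^\top)_{jj}=1-1/s_j$. $\square$

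\medskip\noindent{\bf An outer function.}
The proofs of Lemmas \ref{weight} and \ref{hidden} use the same function. For $\re\zeta>0$, let
$$Q(\zeta)=\frac1\pi\int_0^\infty\frac{\zeta\min(y^2,1)}{\zeta^2+y^2}\,dy=\frac{\zeta+(1+\zeta^2)\arctan\zeta}\pi-\frac{\zeta^2}2,$$
and put
$$\Psi(\zeta)=\exp\{-LQ(\zeta/\sqrt L)\},\qquad x_*=2\sqrt L/\pi=2\sqrt t .$$
The function $\Psi$ is analytic, extends continuously to the imaginary axis, and satisfies $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$. Since $\re Q$ is the Poisson integral of $\min(y^2,1)/2$,
\begin{equation}\label{mod}
n^{-1/2}\le|\Psi|\le1,\qquad|\Psi(i\xi)|=e^{-\min(\xi^2,L)/2}.
\end{equation}
The closed form gives, uniformly in $n$,
\begin{equation}\label{local}
\Psi(\zeta)=\exp\{-x_*\zeta+O(|\zeta|^2)\},\qquad|\zeta|\le1 .
\end{equation}
The Poisson kernel is symmetric and unimodal, and the boundary function is nondecreasing in $|y|$. Hence on each vertical line $\re Q$ is smallest on the real axis. For $v>0$, the inequality $(1+v^2)\arctan v\ge v$ gives $Q(v)\ge2v/\pi-v^2/2$. The part $y>1$ of the integral gives $Q(v)\ge\pi^{-1}\arctan v\ge1/2-1/v$. Consequently, for $\omega>0$,
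\begin{equation}\label{line}
\sup_{\re\zeta=\omega}|\Psi(\zeta)|=\Psi(\omega)\le\min\big\{e^{-x_*\omega+\omega^2/2},\ n^{-1/2}e^{L^{3/2}/\omega}\big\}.
\end{equation}
Below, $x=x_1+ix_2$ is a complex variable and logarithms are principal.

\medskip\noindent{\bf Proof of Lemma \ref{weight}.}
{\it Step 1: an entire step function.} Let
$$\gamma(x)=\frac1{2\pi}\int_{-\sqrt L}^{\sqrt L}\frac{e^{ix\xi}\Psi(i\xi)}{(1+i\xi)^2}\,d\xi .$$
This function is entire and real on $\R$, and $|\gamma(x)|\le e^{x_2^2/2}$ by \eqref{mod}. For real $x\le0$, the same integral over all of $\R$ is zero, as is seen by closing the contour in the half-plane $\re(i\xi)>0$. Thus $|\gamma(x)|\le n^{-1/2}$ for $x\le0$. Define
$$\Gamma(x)=\frac1{c_n}\int_{-\infty}^x\gamma(v)e^{-\eta(v-x_*)^2/2}\,dv,$$
where $c_n$ is the integral over $\R$. By Fubini's theorem, $c_n$ is the expectation of $1\{\xi^2\le L\}e^{ix_*\xi}\Psi(i\xi)(1+i\xi)^{-2}$ for $\xi\sim N(0,\eta)$. Hence $c_n\to1$ by \eqref{local}. The function $\Gamma$ is entire. Integrating along horizontal lines from $-\infty$ or $+\infty$ gives
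\begin{equation}\label{step}
|\Gamma(x)-1\{x_1>x_*\}|\le C\eta^{-1/2}\exp\{(1+2\eta)x_2^2/2-\eta|x-x_*|^2/2\}.
\end{equation}
With $\varepsilon_n=n^{-1/2}e^{-\eta x_*^2/2}$, the bound on the negative axis gives
\begin{equation}\label{small}
|\Gamma(-u)|+|\Gamma'(-u)|\le C\eta^{-1/2}\varepsilon_ne^{-\eta u^2/2},\qquad u\ge0 .
\end{equation}

{\it Step 2: removing the branch cut.} The function
$$\Lambda(x)=\int_0^\infty\Big\{\frac{\Gamma(x)}{1+u}-\frac{\Gamma(x)-\Gamma(-u)}{x+u}\Big\}\,du$$
is entire, because its integrand is entire in $x$ and locally uniformly $O(u^{-2})$. For $x\notin(-\infty,0]$,
$$\Lambda(x)=\Gamma(x)\log x+r(x),\qquad r(x)=\int_0^\infty\frac{\Gamma(-u)}{x+u}\,du .$$
To bound $r$, put $u_0=\max(-x_1,0)$, so that $|x+u|\ge|u-u_0|$ for $u\ge0$. On $|u-u_0|>1$, use \eqref{small}. On the remaining interval, subtract $\Gamma(-u_0)$ and use the bound on $\Gamma'$. The integral of $1/(x+u)$ over that interval has modulus at most $C\{1+\log_+(1/|x|)\}$. Therefore
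$$|r(x)|\le C\eta^{-1}\varepsilon_n\{1+\log_+(1/|x|)\}.$$

Let $\kappa=2\{(1-\eta)/(1+2\eta)\}^{1/2}$ and $x=\kappa\sqrt z$ with $x_1\ge0$. Define
$$G(z)=\Gamma(x)+\Gamma(-x),\qquad H(z)=2\Lambda(x)+2\Lambda(-x)-2G(z)\log\kappa .$$
Both are even in $x$, so they are entire in $z$, with real Taylor coefficients. They are the Poisson transforms of
$$g(k)=\frac{d^k}{dz^k}\{e^zG(z)\}\Big|_{z=0},\qquad h(k)=\frac{d^k}{dz^k}\{e^zH(z)\}\Big|_{z=0}.$$
For nonreal $x$,
$$H(z)-G(z)\log z=2\Gamma(-x)\{\log(-x)-\log x\}+2r(x)+2r(-x).$$
The braces have modulus $\pi$. Hence, also for $x>0$ by continuity,
\begin{equation}\label{rem}
|H(z)-G(z)\log z|\le2\pi|\Gamma(-x)|+C\eta^{-1}\varepsilon_n\{1+\log_+(1/|x|)\}.
\end{equation}
Since $\eta x_*^2/2=2L^{5/6}/\pi^2$, part (a) follows from \eqref{small} and \eqref{rem}.

{\it Step 3: the coefficients.} Put
$$\Theta(z)=e^{(1-\eta)(|z|-\re z)}=e^{(1+2\eta)x_2^2/2}.$$
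By \eqref{step} and \eqref{rem},
\begin{equation}\label{all}
|G(z)|+|H(z)-G(z)\log z|\le C\eta^{-1/2}\Theta(z),\qquad|z|\ge1 .
\end{equation}
If $|z|\ge(1+6\eta)t$, then $|x|\ge(1+\eta)x_*$, and so $\eta|\pm x-x_*|^2\ge\eta^3x_*^2=4\sqrt L/\pi^2$. If in addition $x_1\le x_*$, then $x_2^2\ge2\eta x_*^2$, and so $1\le e^{-\eta x_*^2}\Theta(z)$. It follows that
\begin{equation}\label{large}
|G(z)-1|+|H(z)-G(z)\log z|\le e^{-c\sqrt L}\Theta(z),\qquad|z|\ge(1+6\eta)t .
\end{equation}
For an entire function $\phi$ and $k\ge1$, Cauchy's and Stirling's formulas give
$$\Big|\frac{d^k}{dz^k}\{e^z\phi(z)\}\big|_{z=0}\Big|\le C\sqrt k\int_{-\pi}^\pi e^{-k(1-\cos v)}|\phi(ke^{iv})|\,dv .$$
The right side is at most $C\eta^{-1/2}$ when $|\phi|$ is replaced by $\Theta$, and at most $Ck^{-1/2}$ when it is replaced by $|v|$. Apply this to $G$, to $G-1$ and to $H-G\log k$. On the circle, the last function equals $(H-G\log z)+ivG$. Then \eqref{all} gives (b) for $k\ge1$, and \eqref{large} gives (c). The case $k=0$ follows from \eqref{all} on $|z|=1$ and the maximum principle. $\square$

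\medskip\noindent{\bf Proof of Lemma \ref{hidden}.}
The main task is to prove that, for all bounded real sequences $g,h$ and all $0\le\lambda\le(1-4\eta)t$,
\begin{equation}\label{dual}
|G(\lambda)|\le e^{-\sqrt L}\Big\{\|g\|_\infty\vee\|h\|_\infty+\sqrt n\int_{|v|\le C_0\ell}|H(e^v)-vG(e^v)|\,dv\Big\}.
\end{equation}
By homogeneity, take $\|g\|_\infty\vee\|h\|_\infty=1$. Then $|G(z)|,|H(z)|\le e^{|z|-\re z}$. Put $\kappa_1=(1-1/L)/4$ and
\begin{gather*}
\mathsf G(x)=G(\kappa_1x^2)e^{-x^2/(2L)},\qquad\mathsf H(x)=H(\kappa_1x^2)e^{-x^2/(2L)},\\
\mathsf R(x)=\mathsf H(x)-\mathsf G(x)(2\log x+\log\kappa_1),\qquad\delta=\|\mathsf R\|_{L^2(0,\infty)}.
\end{gather*}
The functions $\mathsf G,\mathsf H$ are even, entire and bounded in modulus by $e^{x_2^2/2-x_1^2/(2L)}$.

{\it Step 1: a Hardy space bound.} The function $\mathsf R$ is analytic in the upper half-plane, with an integrable singularity at zero. Its boundary value at $x<0$ is $\mathsf R(|x|)-2\pi i\,\mathsf G(|x|)$. Writing $\mathcal G(\zeta)=\int_0^\infty\mathsf G(x)e^{-\zeta x}dx$, it follows that
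$$2\pi i\,\mathcal G(i\xi)=\int_\R\mathsf R(|x|)e^{i\xi x}dx-\int_\R\mathsf R(x)e^{i\xi x}dx .$$
The first term has $L^2$ norm at most $C\delta$, by Plancherel's theorem. For $\xi\ge0$, moving the second contour to $x_2=\xi$ bounds that term by $CL(1+\xi)e^{-\xi^2/2}$. Since $\mathsf G$ is real on $\R$, $|\mathcal G(-i\xi)|=|\mathcal G(i\xi)|$. With \eqref{mod}, these facts give
$$\|\mathcal G/\Psi\|_{L^2(i\R)}\le L^C(1+\sqrt n\,\delta).$$
The Laplace transform of a function in $L^2(0,\infty)$ belongs to the Hardy space $H^2$ of the right half-plane. For a function in that space, the $L^2$ norm on any vertical line is at most the norm on the boundary (Koosis, 1998). This applies to $\mathcal G/\Psi$, because $1/\Psi$ is bounded and analytic. Plancherel's theorem on $\re\zeta=\omega$ and \eqref{line} yield
\begin{equation}\label{hardy}
\|\mathsf G(x)e^{-\omega x}\|_{L^2(0,\infty)}\le L^C(1+\sqrt n\,\delta)\,\Psi(\omega),\qquad\omega>0 .
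\end{equation}

{\it Step 2: pointwise bounds.} Let $I$ be a real interval. Suppose that $\phi$ is analytic and bounded by $CL$ on the disc of radius $2|I|$ about the midpoint of $I$. Then
\begin{equation}\label{nik}
\sup_I|\phi|\le L^C\big(|I|^{-1}\|\phi\|_{L^1(I)}+n^{-1}\big).
\end{equation}
Indeed, the Taylor polynomial $P$ of degree $m=\lceil L\rceil$ has error at most $CL4^{-m}$ on $I$. Its Legendre expansion gives $\sup_I|P|\le(m+1)^2|I|^{-1}\|P\|_{L^1(I)}$.

Let $x_0=\sqrt{\lambda/\kappa_1}$, so that $x_0+1\le(1-\eta)x_*$. Take $\omega=\eta x_*$ in \eqref{hardy}. By \eqref{line},
$$e^{\omega(x_0+1)}\Psi(\omega)\le e^{-\eta^2x_*^2/2}=e^{-2L^{2/3}/\pi^2}.$$
Apply \eqref{nik} to $\mathsf G$ on $[x_0,x_0+1]$. Since $x_0^2/L\le1$, this gives
\begin{equation}\label{point}
|G(\lambda)|\le L^Ce^{-2L^{2/3}/\pi^2}(1+\sqrt n\,\delta).
\end{equation}

{\it Step 3: restriction to a compact range.} Take $\omega=L^{3/2}$ in \eqref{hardy}, and let $I_0=(0,L^{-3/2})$. The second bound in \eqref{line} and \eqref{nik} give $\sup_{I_0}|\mathsf G|\le L^C(n^{-1/2}+\delta)$. The definition of $\mathsf R$ then gives a bound of the same form for $\|\mathsf H\|_{L^2(I_0)}$, and \eqref{nik} gives one for $\sup_{I_0}|\mathsf H|$. Thus, for an absolute constant $C_1$,
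$$|\mathsf R(x)|\le L^{C_1}(n^{-1/2}+\delta)(1+|\log x|),\qquad x\in I_0 .$$
With $x_-=L^{-2C_1-2}$, it follows that $\|\mathsf R\|_{L^2(0,x_-)}\le(n^{-1/2}+\delta)/2$. The Gaussian factor gives $\|\mathsf R\|_{L^2(2L,\infty)}\le n^{-1}$. Cover $I_1=[x_-,2L]$ by subintervals of length $x_-/4$, and apply \eqref{nik} to $\mathsf R$ on each. This gives $\|\mathsf R\|_{L^2(I_1)}\le L^C(\|\mathsf R\|_{L^1(I_1)}+n^{-1})$. Adding the three bounds and absorbing $\delta/2$,
$$\delta\le L^C\big(n^{-1/2}+\|\mathsf R\|_{L^1(I_1)}\big).$$
The substitution $v=\log(\kappa_1x^2)$ maps $I_1$ into $[-C_0\ell,C_0\ell]$ for a suitable $C_0$, and $dx\le L\,dv$ there. Inserting this in \eqref{point} proves \eqref{dual}.

{\it Step 4: duality.} Consider triples consisting of two real sequences tending to zero and a function in $L^1[-C_0\ell,C_0\ell]$, normed by the braces in \eqref{dual}. On the subspace of triples $(g,h,H(e^v)-vG(e^v))$, the functional $G(\lambda)$ has norm at most $e^{-\sqrt L}$. By the Hahn--Banach theorem, there are summable sequences $(a_k),(b_k)$ and a function $\Delta_\lambda$ with
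$$\sum_k(|a_k|+|b_k|)\le e^{-\sqrt L},\qquad|\Delta_\lambda|\le\sqrt n\,e^{-\sqrt L},$$
such that
$$G(\lambda)=\sum_k\{a_kg(k)+b_kh(k)\}+\int\Delta_\lambda(v)\{H(e^v)-vG(e^v)\}\,dv .$$
Taking one of $g,h$ to be a coordinate sequence and the other to be zero shows that
$$\int\Delta_\lambda(v)q_{e^v}(k)\,dv=-b_k,\qquad q_\lambda(k)+\int v\Delta_\lambda(v)q_{e^v}(k)\,dv=a_k .$$
For measurability, make this choice on a finite grid of mesh $1/n$ and use the nearest grid point. Since $\|q_\lambda-q_{\lambda'}\|_1\le2|\lambda-\lambda'|$, the additional error is at most $2/n\le e^{-\sqrt L}$. $\square$

\end{document}
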